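# Uniform Rates of Learning in Repeated Bimatrix Nash Games with Unknown Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the speed at which two players can approach Nash equilibrium in a repeated $M\times N$ game with unknown matrices, when each sees only his own actions and whether he won. We give a scheme, to be followed by both players, which requires memory, a common count of the rounds, and knowledge of $M$ and $N$. With any prescribed probability less than one, the Nash gap at every round $k$ is at most of order $\min\{k^{-1/4},(dk)^{-1/3}\}$, up to logarithms. Here, $d$ measures how far the game is from having a dominant pure strategy, and the constant does not depend on the matrices. No zero-sum, uniqueness, or genericity assumption is made.

We also prove lower bounds, for suitably large $M$ and $N$. If each action is scored against a separate draw from the opponent's mixed strategy, the exponent $1/4$ is optimal. If the two actions are scored against each other, the best uniform exponent lies between $1/4$ and $2/7$. In both cases, neither exponent in $d^{-1/3}k^{-1/3}$ can be improved while the other is kept.

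**Key Words.** Nash games, learning algorithms, bimatrix games, bandit feedback, last-iterate convergence, lower bounds.

## 1. Introduction

Our aim is to find how fast two players who know neither matrix of a game can bring the mixed strategies that they actually use close to equilibrium. The starting point is the work of Papavassilopoulos (Ref. 1) on a linear reward-penalty scheme, which had been applied to zero-sum games in Ref. 2. Theorems 2.1 and 2.2 of Ref. 1 show that, in a $2\times2$ game with a unique equilibrium, this scheme approaches a neighborhood of the equilibrium. For a mixed equilibrium, the approach slows down as the neighborhood shrinks. Global convergence for $M\times N$ games is left open there.

Later work has relied on other schemes. Regret testing comes arbitrarily close to equilibrium behavior in every two-person game (Ref. 3), and a modification of it converges almost surely in generic games (Ref. 4). Polynomial bounds which hold at every round, with constants independent of the matrices, have been obtained for zero-sum games. The exponent for high-probability bounds was raised from $1/8$ (Ref. 5) to $1/5$ (Ref. 6) and then to $1/4$ (Ref. 7). It is $1/2$ if the opponent's actions are observed (Refs. 8 and 9). We know of no published bound of this kind for general bimatrix games.

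This paper has two results. The first, Theorem 2.1, is a scheme which attains the exponent $1/4$ in all $M\times N$ games, with high probability and up to logarithms. If neither player has a weakly dominant pure strategy, the same scheme attains the exponent $1/3$, with a factor $d^{-1/3}$ defined in Section 2. The scheme is not the reward-penalty scheme of Ref. 1, and it asks more of the players. Both must follow it, remember past observations, count the rounds, and know $M$, $N$, and their own roles. We do not bound their computational effort.

The second result, Theorem 3.1, limits all possible schemes on games of suitably large size. Theorem 2.1 covers two ways of scoring the actions, which we call direct and separate matching. Under separate matching, the exponent $1/4$ is optimal. Under direct matching, which is the model of Ref. 1, the best uniform exponent lies in $[1/4,2/7]$; we do not determine it. Under either one, neither exponent in $d^{-1/3}k^{-1/3}$ can be improved while the other is kept.

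A lower bound of order $k^{-1/4}$ for the root-mean-square gap in certain $2\times2$ zero-sum games is stated in Ref. 10. It is intended for players who do not communicate, and its authors remark that strategies could carry messages. Our scheme uses this possibility, and on those games it is faster than $k^{-1/4}$ with high probability. We therefore do not use that bound, and our lower bounds allow arbitrary signaling through play. We do borrow from Ref. 10 the idea that staying near equilibrium restricts what can be learned.

Several other tools are borrowed. Elimination with barycentric spanners (Ref. 11) was used in Ref. 12 to obtain every-round guarantees for a single decision maker. Sending bits through play is familiar from multiplayer bandits (Refs. 13 and 14). Games with lower bounds on the probabilities of actions go back to Ref. 15. The change-of-measure inequalities are standard (Ref. 16).

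Section 2 states the problem and analyzes the scheme. Section 3 gives the lower bounds. Section 4 lists open questions.

## 2. The $M\times N$ Matrix Case

Let $A=(a_{ij})$ and $B=(b_{ij})$ be $M\times N$ matrices with elements in $[0,1]$, and let $K=M+N$. Player 1 chooses rows, and player 2 chooses columns. Their mixed strategies $p,q$ lie in the simplices $S_M,S_N$, whose vertices are denoted by $e_i,e_j$. The regrets of the players are

$$\max_i (Aq)_i-p^TAq,\qquad \max_j (B^Tp)_j-p^TBq.$$

The larger of the two is the Nash gap $g(p,q)$. It vanishes exactly at the Nash equilibria.

Mixing $q$ with weight at most $\epsilon$ on another strategy changes each component of $Aq$ by at most $\epsilon$, and similarly for $p$. Hence, mixing both strategies in this way raises $g$ by at most $3\epsilon$.

The worst-case losses of a row and of a column are

$$\ell_1(i)=\max_{i',j}(a_{i'j}-a_{ij}),\qquad \ell_2(j)=\max_{i,j'}(b_{ij'}-b_{ij}).$$

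Let

$$d=\min\{\min_i\ell_1(i),\ \min_j\ell_2(j)\}.$$

Thus, $d=0$ exactly when some player has a pure strategy which is a best reply to everything.

### 2.1. Problem Statement

At round $k=1,2,\dots$, the players select $p(k)$ and $q(k)$, and draw from them a row $i$ and a column $j$, independently. Each player then wins or loses. We assume that, given the entire past and the player's own action, the probabilities of winning are

$$(Aq(k))_i\ \text{ for player 1},\qquad (B^Tp(k))_j\ \text{ for player 2}.\tag{1}$$

Two mechanisms satisfying (1) will be distinguished.

*Direct matching.* The players win with probabilities $a_{ij}$ and $b_{ij}$, as in Ref. 1.

*Separate matching.* Row $i$ is scored against a fresh column drawn from $q(k)$, and column $j$ against a fresh row drawn from $p(k)$. Nobody sees the fresh draws. This occurs when a mixed strategy describes a population or a division of traffic.

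In both mechanisms, the two outcomes are independent given the draws. The differential equation of Ref. 1 depends only on (1), so it is the same for both.

A learning rule selects a player's mixed strategy from his own past actions and outcomes. We seek rules for which $g(p(k),q(k))$ is small at every round, whatever the matrices.

### 2.2. Measurements and Messages

Fix a failure probability $\delta\in(0,1)$. Play is divided into stages $n=0,1,\dots$. In stage $n$, we write

$$\epsilon=2^{-n},\qquad \tau=\epsilon/(24K).$$

A stage consists of blocks, during each of which both mixed strategies are held fixed. The construction below uses at most $W_n$ blocks in stage $n$, where $W_n$ is $n+1$ times a fixed polynomial in $K$. Let

$$\Lambda=\log(2^{n+2}KW_n/\delta).$$

Consider a block of length $L$ and an action used with probability $\pi>0$. Its owner estimates its probability of winning by the number of wins with that action, divided by $L\pi$. By (1) and Bernstein's inequality, the error exceeds $t\in(0,1]$ with conditional probability at most $2\exp(-L\pi t^2/3)$.

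Call the block *accurate* if every action with $L\pi\ge3\Lambda$ has error at most

$$\sqrt{3\Lambda/(L\pi)}.\tag{2}$$

We shall see that the players agree on the schedule as long as all previous blocks were accurate. The probability that there is a first inaccurate block is therefore at most

$$\sum_{n\ge0}2KW_ne^{-\Lambda}=\delta.$$

For the rest of this section, we assume that all blocks are accurate. Outside this event, a player who cannot carry out an instruction may play arbitrarily.

A *measurement at* $(p,q)$ is one block of length $\lceil3K\Lambda/\tau^3\rceil$, in which each player mixes his strategy with weight $\tau$ on the uniform distribution. The estimates are clipped to $[0,1]$ and rounded to multiples of $\tau$. Mixing, sampling, and rounding each contribute an error of at most $\tau$. Thus, player 1 obtains $Aq$ and player 2 obtains $B^Tp$, within $3\tau$ in every component.

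A *transmission by player 1 at* $(p,q)$, with parameter $\rho\in(0,1]$, sends a binary word preceded by the reference bits $0,1$. For each bit $\omega$ and each row $i$, there is one block of length

$$\lceil18432\,\Lambda/(\epsilon^3\rho)\rceil.\tag{3}$$

In this block, player 2 uses $q$. Player 1 uses $(1-\epsilon)p+\epsilon e_i$ if $\omega=1$, and $(1-\epsilon)p+\epsilon e_1$ if $\omega=0$. Column $j$ then wins with probability

$$c_j+\epsilon\omega(b_{ij}-b_{1j}),\qquad c_j=(1-\epsilon)(B^Tp)_j+\epsilon b_{1j}.\tag{4}$$

A *receiver* for player 2 is a triple $(i,j,\rho_2)$, known to him, such that

$$|b_{ij}-b_{1j}|\ge\rho_2/2,\qquad \ell_2(j)\le24\rho_2,\qquad 0<\rho_2\le1.\tag{5}$$

We call $j$ his listening action. Transmissions by player 2, and receivers for player 1 with parameter $\rho_1$, are defined symmetrically.

Suppose that $\rho\le\rho_2$ and $q_j\ge\epsilon/(24\rho_2)$. By (2) and (3), the probabilities (4) are estimated within $\epsilon\rho_2/16$. Their values for $\omega=0$ and $\omega=1$ differ by at least $\epsilon\rho_2/2$. Each bit is therefore identified by the nearer of the two reference estimates. This gives the following lemma.

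**Lemma 2.1.** If player 2 has a receiver $(i,j,\rho_2)$, he reads correctly every transmission with $\rho\le\rho_2$ made at a pair with $q_j\ge\epsilon/(24\rho_2)$. The symmetric statement holds for player 1.

By (5), listening with probability $\epsilon/(24\rho_2)$ costs the listener at most $\epsilon$. Thus, a weaker signal can be listened to more often. This is why (3) contains $\rho$ rather than $\rho^2$.

### 2.3. Analysis

At the start of a stage, each player is either *flat* or *alert*. An alert player has a receiver, and he remains alert forever. A flat player 2 has a list $J$ of columns such that

$$J\text{ contains a best reply to every }p,\qquad \ell_2(j)\le24\epsilon\ \text{ for all }j\in J.\tag{6}$$

A flat player 1 has a similar list of rows. In stage 0, both players are flat, and their lists contain all actions.

**Case A. At least one player is flat.** All transmissions use $\rho=\epsilon$. Together with (6), we maintain the following property and its symmetric counterpart: if player 1 is alert, then $\rho_1\ge\epsilon$, he knows $J$, and he knows $Ae_j$ within $\epsilon$ for each $j\in J$.

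For each index pair $(i,j)$, define a *base pair* of strategies as follows.

- A flat player 2 uses column $j$ if $j\in J$, and the first column of $J$ otherwise. A flat player 1 treats row $i$ in the same way.
- An alert player 1 knows which column will be used. He gives probability $\epsilon/(24\rho_1)$ to his listening action, and the rest to a best row for his estimate of that column. An alert player 2 acts symmetrically.

At a base pair, a flat player has regret at most $24\epsilon$, and an alert player has regret at most $3\epsilon$. The stage has three steps.

*Step 1.* A measurement is made at every base pair.

*Step 2.* At every base pair, each player in turn transmits the reference bits alone. Each flat player then performs a test, which we describe for player 2.

For $j\in J$, he used $e_j$ at the base pair $(1,j)$. There, he estimated the probabilities (4) within $\epsilon^2/16$. Let $\hat c_j$ be his first estimate of $c_j$. By subtraction and division by $\epsilon$, he obtains numbers $D_{ij}$ with

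$$|D_{ij}-(b_{ij}-b_{1j})|\le\epsilon/8\qquad\text{for all }i\text{ and all }j\in J.$$

If some $|D_{ij}|\ge\epsilon$, then $(i,j,\epsilon)$ is a receiver by (6), and he becomes alert.

Otherwise, the elements of any one column of $J$ differ by at most $9\epsilon/4$. Since $c_j$ is an average of these elements,

$$|\hat c_j-b_{ij}|\le3\epsilon\qquad\text{for all }i\text{ and all }j\in J.$$

He remains flat, with the new list

$$J^+=\{j\in J:\ \hat c_j\ge\max_{j'\in J}\hat c_{j'}-6\epsilon\}.$$

Every deleted column is strictly dominated by a column with the largest $\hat c_j$. Hence, $J^+$ still contains a best reply to every $p$. For $j\in J^+$ and $j'\in J$, we have $b_{ij'}-b_{ij}\le12\epsilon$. Since $J$ contains a best reply to every row, $\ell_2(j)\le12\epsilon$. This is (6) for the next stage.

*Step 3.* At every base pair, as defined at the start of the stage, each player in turn transmits a report. It contains his old and new status, his lists or receiver, and his results from Step 1. A fixed format suffices, of length $n+1$ times a polynomial in $K$.

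If player 2 is now alert, with listening action $j$, he reads the opponent's report at the base pair $(1,j)$. Indeed, $q_j=1$ there if he has just become alert, and $q_j\ge\epsilon/(24\rho_2)$ otherwise. So Lemma 2.1 applies. The same holds for player 1.

Suppose that player 1 is now alert and player 2 remains flat. Then player 1 knows this and knows $J^+$. For $j\in J^+$, his measurement at the base pair $(1,j)$ gives $Ae_j$ within $3\tau\le\epsilon/2$. The required property thus passes to the next stage. The symmetric situation is identical, and a flat player always continues with Case A.

If both players are now alert, both know it, and they pass to Case B together.

**Passage to Case B.** Let $n_0$ be the last stage of Case A, and let $\rho_0=2^{-n_0}$. Suppose that player 2 was flat at the start of that stage, with list $J$. Otherwise, interchange the roles. Let

$$X=\{(p,q)\in S_M\times S_N:\ q_j=0\text{ for }j\notin J\}.$$

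Each factor of $X$ contains a best reply to every opposing strategy.

After the reports, both players hold the same estimates of the columns $Ae_j$, $j\in J$, with error at most $\rho_0/8$. Let $R$ be the set of pairs in $X$ at which the regret of player 1, computed from these estimates, is at most $2\rho_0$. This set contains every pair in $X$ with $g\le\rho_0$. By (6), $g\le24\rho_0$ on $R$. At the start of stage $n_0+1$, the players therefore share a compact set $R$ with

$$X\cap\{g\le\epsilon\}\ \subseteq\ R\ \subseteq\ X\cap\{g\le48\epsilon\}.\tag{7}$$

**Case B. Both players are alert.** We maintain (7). All transmissions use $\rho=\rho_0=\min(\rho_1,\rho_2)$. Choices from $R$ are made by a fixed rule, so that the players make the same choices.

We first show that messages can be sent within $R$. Let $j$ be the listening action of player 2, and let $s=\epsilon/(24\rho_2)$. The action $j$ is permitted in $X$, because a listening action is taken from its owner's last list.

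Consider the finite game on $X$ in which player 2 must give probability at least $s$ to $j$. It has a Nash equilibrium. At this equilibrium, player 1 has zero regret in the original game. Player 2 has regret at most $s\ell_2(j)\le\epsilon$, because he puts the remaining probability on best replies. By (7), this pair belongs to $R$.

Thus, $R$ contains a pair with $q_j\ge s$, at which player 1 can transmit by Lemma 2.1. The same argument gives a pair at which player 2 can transmit.

Next, consider the first components of the pairs in $R$. Among them, choose a basis of their linear span with the largest absolute determinant in that span. By Cramer's rule, every first component is a combination of this basis with coefficients in $[-1,1]$. Do the same for the second components. Complete each chosen vector to a pair in $R$.

The players make a measurement at each of these pairs, of which there are at most $K$, and exchange the results. By linearity, they now share estimates of $Aq$ and $B^Tp$ throughout $R$, with error at most $3K\tau=\epsilon/8$. The resulting estimate $\hat g$ of the gap is continuous and satisfies $|\hat g-g|\le\epsilon/4$ on $R$. Let

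$$R^+=R\cap\{\hat g\le3\epsilon/4\}.$$

Then

$$X\cap\{g\le\epsilon/2\}\subseteq R^+\subseteq X\cap\{g\le\epsilon\},$$

so (7) holds in the next stage.

**Speed of convergence.** Every pair used in stage $n$ arises from a pair with gap at most $48\epsilon$ by mixing with weights at most $\epsilon$. Hence,

$$g(p(k),q(k))\le51\epsilon\qquad\text{throughout stage }n.\tag{8}$$

The parameter used in stage $n$ is $\rho=2^{-\min(n,n_0)}$, where $n_0=\infty$ if Case A never ends. Some player is flat at the start of stage $\min(n,n_0)$, so (6) gives $d\le24\rho$. Therefore,

$$\rho\ge\max(\epsilon,d/24).\tag{9}$$

Let $C$ denote constants bounded by a polynomial in $K$. The length of stage $n$ lies between $8^n$ and $C(n+1)\Lambda/(\epsilon^3\rho)$. The upper bound grows by a factor of at least 8 per stage. If round $k$ lies in stage $n$, it follows that $n+1\le C\log(k+1)$ and

$$k\le CH(k)/(\epsilon^3\rho),\qquad H(k)=\log^2((k+1)/\delta).\tag{10}$$

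Combining (8)–(10) gives parts (i) and (ii) of the following theorem. Part (iii) follows from (i), since $g$ is continuous on a compact set.

**Theorem 2.1.** Let both players follow the scheme above, which depends only on $M$, $N$, and $\delta$. There is a constant $C$, bounded by a polynomial in $M+N$, such that, for all $A,B\in[0,1]^{M\times N}$ and every mechanism satisfying (1), the following statements hold together with probability at least $1-\delta$.

(i) For all $k\ge1$,
$$g(p(k),q(k))\le C\,[H(k)/k]^{1/4}.$$

(ii) If $d>0$, then, for all $k\ge1$,
$$g(p(k),q(k))\le C\,[H(k)/(dk)]^{1/3}.$$

(iii) The distance from $(p(k),q(k))$ to the set of Nash equilibria tends to zero. If the equilibrium is unique, the strategies and expected payoffs converge to those of the equilibrium.

## 3. Limits on the Speed of Learning

We now consider arbitrary learning rules. They may have unlimited memory and may use a common random seed, independent of the game. The actions are still drawn afresh from $p(k)$ and $q(k)$. We ask whether such rules can ensure that

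$$g(p(k),q(k))\le C\,d^{-\beta}k^{-\alpha}\qquad\text{for all }k\ge1.\tag{11}$$

Assume that $0<\alpha\le1/3$, $\beta\ge0$, and

$$4\alpha>1+\beta\quad\text{under separate matching},\tag{12a}$$

$$7\alpha>2+\beta\quad\text{under direct matching}.\tag{12b}$$

In both cases, $\alpha>1/4$. Under direct matching, let $\lambda=2$. Under separate matching, take $\lambda\in(1,2]$ sufficiently close to 1. Then

$$\gamma=1+3\lambda-(\lambda+\beta)/\alpha\in(0,1].$$

### 3.1. A Family of Games

Let $D=\lceil64/\gamma\rceil$. For small $\eta>0$, put

$$h=\eta^{\gamma/8},\qquad \zeta=\eta^\lambda/h^2,\qquad \kappa=\eta^4.$$

All statements below are for sufficiently small $\eta$. Constants in $O(\cdot)$ depend only on $\alpha,\beta,\lambda,C$. Note that $h$, $\eta/h$, and $\eta^{\lambda-1}$ tend to zero, and that $\kappa\le\zeta\le1/2$.

The games have two unknown parameters,

$$z\in[-1/2,1/2]^D,\qquad \theta\in[2\eta,3\eta].$$

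The columns are the pairs $(y,x)\in\{-1,1\}^D\times\{0,1\}$. For each $u\in\{\pm e_1,\dots,\pm e_D\}$, there is an outer row and an inner row. There is also one central row. Thus, $M=4D+1$ and $N=2^{D+1}$. The matrix elements are $1/2+a/8$ and $1/2+b/8$, with $a,b$ as follows.

| Row | $a$ | $b$ |
|---|---|---|
| outer, $u$ | $u\cdot(z-y)$ | $\kappa\,u\cdot y-\eta x$ |
| inner, $u$ | $4h+u\cdot(z-y)/2$ | $\zeta\,u\cdot y-\eta x$ |
| central | $5h-2hx$ | $(\theta-\eta)x$ |

All matrix elements lie in $[1/4,3/4]$.

We measure regrets in the units of the table. A column with $x=1$ loses at least $\eta$ against an outer row. A column with $x=0$ loses at least $\eta$ against the central row. Against any column, the best outer row earns at least $1/2$, whereas each row earns at most $5h$ against some column. In the original units, therefore,

$$d\ge\eta/8.\tag{13}$$

The plan is to show that the players must eventually use the central row with substantial probability. They cannot do so early, because player 2 has not located $z$. They cannot begin to do so late, because they do not know $\theta$ to the accuracy which is required by then.

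Given a mixed pair, let $y,x$ now denote the means under $q$, and let $r=\|z-y\|_\infty$. Let $v_1,v_2,w$ be the total probabilities of the outer, inner, and central rows. The best payoffs in these three groups are

$$r,\qquad 4h+r/2,\qquad 5h-2hx.\tag{14}$$

If $p_{1u},p_{2u}$ are the probabilities of the outer and inner rows, player 2 earns

$$f\cdot y+(\theta w-\eta)x,\qquad f=\sum_u(\kappa p_{1u}+\zeta p_{2u})u.$$

Call the pair *$\epsilon$-admissible* if both regrets are at most $\epsilon$, and consider such a pair. Since player 2 can change $x$ and $y$ separately,

$$x(\eta-\theta w)\le\epsilon,\qquad (1-x)(\theta w-\eta)\le\epsilon,\qquad f\cdot(z-y)\le\epsilon.\tag{15}$$

Comparing each outer or inner row with the best row of its group gives

$$\sum_u(p_{1u}+p_{2u})[r-u\cdot(z-y)]\le2\epsilon.$$

The terms of this sum are nonnegative, and $\kappa\le\zeta\le1/2$. Together with the last inequality of (15), this yields

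$$(\kappa v_1+\zeta v_2)\,r\le2\epsilon.\tag{16}$$

Four situations will be needed.

**Case A: $r\ge10h$.** By (14), the inner and central rows lose at least $h$. Hence, $v_2+w\le\epsilon/h$.

**Case B: $w\le\epsilon/h$.** We claim that $x\le2\epsilon/\eta$. This is trivial if $\epsilon\ge\eta/2$. Otherwise, $w\le\eta/(2h)\le1/6$, so that $\eta-\theta w\ge\eta/2$. The claim then follows from (15).

**Case C: $w>\epsilon/h$ and $\epsilon\le\eta^\lambda$.** The central row loses less than $h$, so $r<6h$. The outer rows then lose at least $h$, and $v_1\le\epsilon/h$.

Suppose that $x>3/4$. Then (15) gives $w\ge1/4$, while the central row loses at least $h/2$. The regret of player 1 is at least $h/8>\epsilon$, a contradiction.

Suppose that $x<1/4$. Then (15) gives $w\le2/3$, so $v_2\ge1/4$. By (16), $r\le8\epsilon/\zeta\le8h^2$. Each inner row therefore loses at least $h/4$ in comparison with the central row. The regret is at least $h/16>\epsilon$, again a contradiction.

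Thus, $1/4\le x\le3/4$. By (15), $|\theta w-\eta|\le4\epsilon$. Hence, $w\ge1/4$ and $|\theta-\eta/w|\le16\epsilon$.

**Case D: $\epsilon\le\kappa h^2$.** Suppose that $w\le\epsilon/h$. Then $v_1+v_2\ge1/2$, and $x<1/4$ by Case B. By (16), $r\le4h^2$. Every outer or inner row loses at least $h/4$, which is impossible.

We collect these conclusions.

**Lemma 3.1.** For sufficiently small $\eta$, every $\epsilon$-admissible pair has the following properties.

(a) If $r\ge10h$, then $v_2+w\le\epsilon/h$.

(b) If $w\le\epsilon/h$, then $x\le2\epsilon/\eta$.

(c) If $w>\epsilon/h$ and $\epsilon\le\eta^\lambda$, then $|\theta-\eta/w|\le16\epsilon$.

(d) If $\epsilon\le\kappa h^2$, then $w>\epsilon/h$.

### 3.2. Analysis

Fix the learning rules, and choose $z,\theta$ independently and uniformly. By (13), the bound (11) implies the event $S$ that, for every $k$, the pair used at round $k$ is $\epsilon_k$-admissible, where

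$$\epsilon_k=8^{1+\beta}C\eta^{-\beta}k^{-\alpha}.$$

We show that the probability of $S$, averaged over $z,\theta$, tends to zero with $\eta$.

Let $T$ be the first $k$ with $\epsilon_k\le\eta^\lambda$. Let $T'$ be the first $k$ with $\epsilon_k\le\kappa h^2$. Then

$$T=O(\eta^{\gamma-1-3\lambda}),\qquad \log T'=O(\log(1/\eta)).\tag{17}$$

Since $\alpha\le1/3$,

$$\sum_{k\le t}\epsilon_k^2\le3t\epsilon_t^2,\qquad \sum_{k\le t}\epsilon_k^3\le t\epsilon_t^3(1+\log t).\tag{18}$$

We use the chain rule and convexity of relative entropy, together with two inequalities (Ref. 16). Bernoulli laws with means $\mu,\mu'\in[1/4,3/4]$ have relative entropy at most $6(\mu-\mu')^2$. Two laws with relative entropy $I$ assign to any event probabilities which differ by at most $\sqrt{I/2}$.

**Step 1. Player 2 does not locate $z$ by round $T$.** Let $F$ be the event that $r(k)<10h$ for some $k\le T$.

The record of player 2 consists of the seed and his own actions and outcomes. Let $Q$ be the law of this record in an environment where column $(y,x)$ always wins with probability $1/2-\eta x/8$. This law does not depend on $z$ or $\theta$. Since $y(k)$ is a function of the record, the average of $Q(F)$ over $z$ is at most

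$$T(20h)^D=O(\eta).\tag{19}$$

Let $\sigma$ be the first round whose pair is not $\epsilon_k$-admissible or has $r(k)<10h$. Whether $\sigma=k$ is determined before the draws of round $k$. Define an auxiliary process which agrees with the real one before round $\sigma$. From round $\sigma$ on, it gives player 2 the outcomes of the environment just described. The real probability of $S\cap F$ is at most the auxiliary probability of $F$.

We compare the auxiliary law of the record of player 2 with $Q$. Given that record, his next action has the same law in both. By convexity, the relative entropy contributed by his next outcome can only increase if we condition also on the past of player 1.

For $k<\sigma$, this contribution is, by (1) and Lemma 3.1(a),(b),

$$O(\kappa^2+\zeta^2v_2^2+\eta^2w^2x)=O(\kappa^2+\zeta^2\epsilon_k^2/h^2+\eta\epsilon_k^3/h^2).$$

For $k\ge\sigma$, it is zero. By (17) and (18), the total over $k\le T$ is

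$$O\big(T[\eta^8+\eta^{4\lambda}h^{-6}+\eta^{1+3\lambda}h^{-2}\log T]\big)=O\big(\eta^{\gamma/4}\log(1/\eta)\big).$$

Here, we used $8\ge1+3\lambda$ and $4\lambda\ge1+3\lambda$. Together with (19), this shows that the average probability of $S\cap F$ tends to zero.

**Step 2. After round $T$, the parameter $\theta$ is not known well enough.** Fix $z$. Let $\nu$ be the first $k$ at which

$$w(k)>\epsilon_k/h\qquad\text{or}\qquad x(k)>2\epsilon_k/\eta.$$

This definition does not involve $\theta$. On $S\setminus F$, Lemma 3.1(a),(b) gives $\nu>T$, and part (d) gives $\nu\le T'$. By part (b), $w(\nu)>\epsilon_\nu/h$. Hence, by part (c),

$$|\theta-\eta/w(\nu)|\le16\epsilon_\nu.$$

Cover $(T,T']$ by $O(\log(1/\eta))$ intervals $(t,2t]$, with $t=T,2T,4T,\dots$. On $S\setminus F$, one of the events

$$E_{t,\theta}=\{t<\nu\le2t,\ \ w(\nu)>0,\ \ |\theta-\eta/w(\nu)|\le16\epsilon_t\}$$

occurs. Fix $t$. Let $P_\theta$ be the law of the seed and both players' records before round $\min(\nu,2t)$. These data determine $E_{t,\theta'}$ for every $\theta'$.

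Changing $\theta$ to $\theta'$ affects only the elements of $B$ in the central row and the columns with $x=1$. The relative entropy of one round is therefore

$$O((\theta-\theta')^2wx)\quad\text{under direct matching},$$

$$O((\theta-\theta')^2w^2)\quad\text{under separate matching}.$$

For $k<\nu$, the applicable expression is

$$O\big((\theta-\theta')^2\eta^{1-\lambda}h^{-2}\epsilon_k^2\big),$$

because $\lambda=2$ in the first case and $\lambda>1$ in the second.

Since $\alpha>1/4$, we have

$$t\epsilon_t^4\le T\epsilon_T^4=O(\eta^{\gamma+\lambda-1}).$$

Summing over the rounds by (18), we find that the relative entropy of $P_\theta$ and $P_{\theta'}$ is $O(h^6(\theta-\theta')^2/\epsilon_t^2)$. Thus, for every event $E$ determined by these data,

$$|P_\theta(E)-P_{\theta'}(E)|=O(h^3|\theta-\theta'|/\epsilon_t).\tag{20}$$

Let

$$\xi=\min\{\gamma/8,(\lambda-1)/2\},\qquad m=\lceil\eta^{-\xi}\rceil.$$

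Consider parameter values $\theta_j=\theta_0+33j\epsilon_t$, for $0\le j<m$. The events $E_{t,\theta_j}$ are disjoint. Comparing each $P_{\theta_j}$ with $P_{\theta_0}$ by (20) gives

$$\frac1m\sum_{j=0}^{m-1}P_{\theta_j}(E_{t,\theta_j})\le\frac1m+O(mh^3)=O(\eta^\xi).\tag{21}$$

Divide $[2\eta,3\eta]$ into intervals of length $33m\epsilon_t$. The remainder has relative length at most $33m\eta^{\lambda-1}=O(\eta^\xi)$. In each full interval, integrate (21) over $\theta_0$ in the first subinterval of length $33\epsilon_t$. It follows that the average of $P_\theta(E_{t,\theta})$ over $\theta$ is $O(\eta^\xi)$.

Summing over $t$, the average probability of $S\setminus F$ is $O(\eta^\xi\log(1/\eta))$. This tends to zero.

Steps 1 and 2 establish the following theorem.

**Theorem 3.1.** Let $0<\alpha\le1/3$ and $\beta\ge0$. Assume either separate matching and $4\alpha>1+\beta$, or direct matching and $7\alpha>2+\beta$. Then there are $M,N$, depending only on $\alpha,\beta$, with the following property. For every pair of learning rules, every $C>0$, and every $\pi>0$, there is an $M\times N$ game with $d>0$ in which (11) has probability less than $\pi$.

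To compare the two theorems, call $(\alpha,\beta)$ *attainable* if, for every $M,N,\delta$, some pair of rules ensures (11) with probability at least $1-\delta$ in all $M\times N$ games with $d>0$. Here, $C$ may depend on $M,N,\delta$, and a fixed power of $\log(k+1)$ is allowed as a further factor. Such a factor does not affect Theorem 3.1, since the inequalities (12) are strict.

For $\alpha\le1/4$, Theorem 2.1(i) shows that $(\alpha,0)$ is attainable. For $1/4<\alpha\le1/3$, take the geometric mean of its bounds (i) and (ii), with weight $12\alpha-3$ on (ii). This shows that $(\alpha,4\alpha-1)$ is attainable. Since $d\le1$, larger values of $\beta$ are attainable as well.

Finally, suppose that $(\alpha,1/3)$ were attainable with $\alpha>1/3$. Since $g\le g^{1/(3\alpha)}$, the pair $(1/3,1/(9\alpha))$ would be attainable too. This contradicts Theorem 3.1 under either mechanism. We obtain the following corollary.

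**Corollary 3.1.**

(i) Under separate matching, a pair with $0<\alpha\le1/3$ and $\beta\ge0$ is attainable if and only if $4\alpha\le1+\beta$. In particular, the best uniform exponent ($\beta=0$) is $1/4$.

(ii) Under direct matching, the supremum of the attainable uniform exponents lies in $[1/4,2/7]$.

(iii) Under either mechanism, $(1/3,1/3)$ is attainable. No pair $(1/3,\beta)$ with $\beta<1/3$ is attainable, and no pair $(\alpha,1/3)$ with $\alpha>1/3$ is attainable.

## 4. Conclusions

Two players who observe only their own actions and outcomes, and who both follow the scheme of Section 2, approach the equilibrium set of any bimatrix game with high probability. The Nash gap is at most of order $k^{-1/4}$ at every round, up to logarithms and uniformly in the matrices. No larger exponent holds for all sizes and all mechanisms satisfying (1).

The following questions remain.

(i) Under direct matching, the exact uniform exponent is not determined. A player's outcomes are then correlated with actions which his opponent remembers. Our scheme does not exploit this correlation.

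(ii) The games of Section 3 grow as the exponents approach the boundaries in (12). Faster uniform rates may be possible for each fixed size.

(iii) The scheme relies on memory and on an agreed schedule. It would be of interest to know which rates are possible for rules as simple as that of Ref. 1.
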